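\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{When is the efficiency bound for a transported intention-to-treat effect attainable?\\ \Large Sharp finite-sample theory with many strata and weak compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: An active-controlled trial has no placebo arm, so the intention-to-treat effect of its control against placebo must be learned from historical trials. He et al.\ (2023) identified this effect and derived its efficient influence function. We determine how accurately the corresponding linear expansion can be achieved in finite samples. Suppose there are $K$ covariate strata of arbitrary sizes, and that the historical trial has $n$ participants, conditional compliance at least $\epsilon$ in absolute value, and placebo-arm cross-over at most $\eta$. We construct an estimator whose error equals the average of the efficient influence function up to a remainder of order
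\[
\Delta=\frac1{n\epsilon^2}\Big\{1+K\Big(\frac{\epsilon}{L}+\frac{\eta}{L^{r}}\Big)\Big\},\qquad L=\log\{e+K(\epsilon+\eta)\},
\]
where $r=1$ in general and $r=3$ under monotonicity. The minimax root mean squared error is of order $\min\{1,(n\epsilon^2)^{-1/2}+\Delta\}$, uniformly in all four parameters, and we give a necessary and sufficient condition for efficient estimation. Monotonicity leaves the efficiency bound unchanged, yet it can enlarge the admissible number of strata by a squared logarithmic factor. Under monotonicity we also obtain the exact minimax rate for continuous covariates with low H\"older smoothness.

\section{Introduction}

\subsection{A missing placebo comparison in HPTN 084}
The HPTN 084 trial showed that injectable cabotegravir prevents HIV infection better than daily oral TDF/FTC (Delany-Moretlwe et al., 2022). To compare either drug with placebo, one needs the intention-to-treat (ITT) effect of TDF/FTC in the HPTN 084 population. He et al.\ (2023) wrote this effect as the target-population average of a product. One factor is a conditional treatment effect, identified in a historical placebo-controlled trial by using assignment as an instrument. The other is conditional compliance, which at the design stage is taken from a second historical trial.

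\subsection{Small strata; weak compliance; cross-over}
Three features of such data make estimation difficult. First, strata can be small. The six categorical covariates used by He et al.\ define 96 strata before age is considered, and their historical sample contains 1,184 women. Second, compliance can be weak, as it was in the FEM-PrEP and VOICE trials (Van Damme et al., 2012; Marrazzo et al., 2015). The conditional effect is then a ratio with a small denominator. Third, placebo recipients may obtain the drug. The denominator is then a difference of two noisy proportions, and its estimate can have the wrong sign.

\subsection{Existing results; related literature; limitations}
Theorem 1 of He et al.\ gives the efficient influence function and the efficiency bound for the transported ITT effect. Related calculations appear in Rudolph and van der Laan (2017) and Wang and Tchetgen Tchetgen (2018). The theorem is an asymptotic statement at a fixed distribution. The accompanying estimator is shown to be efficient when nuisance errors are $o(n^{-1/4})$. With $K$ unrestricted strata and fixed compliance, this asks for $K=o(\sqrt n)$. No converse is given, and weak compliance is not treated.

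The closest finite-sample results concern the average treatment effect without unmeasured confounding. Under fixed overlap, Zeng et al.\ (2024) proved the lower bound $n^{-1/2}+K/(n\log n)$ for the root mean squared error, and Tan and Syrgkanis (2026) report a matching estimator. Both use polynomial approximation and moment matching, following Lepski et al.\ (1999), Cai and Low (2011), Jiao et al.\ (2015) and Wu and Yang (2019). The denominator in that problem is a single cell probability, so cross-over and the sign of compliance have no counterpart there.

In the instrumental variable literature, Andrews and Armstrong (2017) showed that a known first-stage sign permits unbiased estimation in a Gaussian model, although the estimator has infinite variance. Methods for many weak stratum-specific instruments, such as that of Boot and Nibbering (2024), target averages whose weights depend on compliance. In our problem the weights are dictated by the target trial.

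\subsection{Our contribution}
We strengthen the theorem of He et al.\ to a finite-sample expansion with a sharp remainder. For discrete covariates, Theorem~\ref{thm:main} gives the expansion, the minimax risk up to constants, and the exact condition under which the efficiency bound is attainable. No lower bound on stratum sizes is imposed. The answer distinguishes unrestricted noncompliance, monotone noncompliance and one-sided noncompliance, although the same influence function applies to all three. To our knowledge, neither the sharp dependence on compliance and cross-over nor the cubed logarithm under monotonicity was known, even for the ordinary average Wald estimand. Theorem~\ref{thm:holder} shows that the same quantities govern the risk with continuous covariates. All proofs are in the appendices.

\section{Notation and framework}

\subsection{Data and estimand}
Let $X$ denote covariates, and let $Z$, $D$ and $Y$ be the binary assignment, treatment received and outcome. We observe three independent random samples: $n_1=n$ copies of $(X,Z,D,Y)$ from historical trial $h_1$, $n_2$ copies of $(X,Z,D)$ from historical trial $h_2$, and $n_t$ copies of $X$ from the target trial. The covariate laws are $P_1$, $P_2$ and $Q$. In trial $h_j$, assignment is independent of $X$ and has known probabilities $f_j(z)\ge f_0>0$.

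Write $\mu_{Y,z}(x)$ and $\mu_{D,z}(x)$ for the means of $Y$ and $D$ given $X=x,Z=z$ in $h_1$, and $\tilde\mu_{D,z}(x)$ for the mean of $D$ in $h_2$. Put
\[
b=\mu_{D,1}-\mu_{D,0},\qquad \tau=\frac{\mu_{Y,1}-\mu_{Y,0}}{b},\qquad \gamma=\tilde\mu_{D,1}-\tilde\mu_{D,0},\qquad \psi=\int\tau\gamma\,dQ .
\]
Under the instrumental variable, no-interaction and exchangeability assumptions of He et al., $\tau$ is the conditional average treatment effect and $\psi$ is the ITT effect in the target trial.

\subsection{The efficient influence function}
Let $\nu=\mu_{Y,0}-\tau\mu_{D,0}$. With all functions evaluated at $X$, define
\[
\varphi_1=\frac{dQ}{dP_1}\frac{\gamma}{b}\frac{2Z-1}{f_1(Z)}(Y-\tau D-\nu),\qquad
\varphi_2=\frac{dQ}{dP_2}\,\tau\,\frac{2Z-1}{f_2(Z)}(D-\tilde\mu_{D,Z}),\qquad
\varphi_t=\tau\gamma-\psi .
\]
Let $\mathbb P_1,\mathbb P_2,\mathbb P_t$ denote averages over the three samples, and set
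\[
\LL=\mathbb P_1\varphi_1+\mathbb P_2\varphi_2+\mathbb P_t\varphi_t .
\]
This is the pooled average of the efficient influence function of He et al., with the trial membership probabilities set to the sample fractions. It has mean zero, and its variance is their efficiency bound divided by the total sample size.

\section{Assumptions; a road map for estimation}

\subsection{Overlap, relevance and cross-over}
Fix $B\ge2$, and let $0<\epsilon\le1/2$ and $0\le\eta\le1$.

\begin{assumption}[Overlap]\label{a1}
$Q\le BP_1$, $Q\le BP_2$, and $n_2,n_t\ge n/B$.
\end{assumption}

\begin{assumption}[Relevance and cross-over]\label{a2}
$|b|\ge\epsilon$, $\mu_{D,0}\le\eta$, and $|\tau|\le1$.
\end{assumption}

The bound on $\tau$ holds whenever $\tau$ is a causal effect on a binary outcome. Taking $\eta=1$ leaves cross-over unrestricted, and $\eta=0$ is one-sided noncompliance.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. The constants $c,C$, and those implicit in $\asymp$, depend only on $B$ and $f_0$. Throughout,
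\[
N=n\epsilon^2,\qquad \sigma=\epsilon+\eta .
\]
Under these assumptions $\|\LL\|\le CN^{-1/2}$. This order is reached when $b\equiv\epsilon$, $\gamma\equiv1$ and $Y$ is a fair coin.

\subsection{Monotonicity}
If there are no defiers (Angrist et al., 1996), the sign of $b$ is known. Our upper bounds use only this consequence of monotonicity.

\begin{assumption}[Monotonicity]\label{a3}
$b\ge\epsilon$.
\end{assumption}

For $X\in\{1,\dots,K\}$, let $\mathcal M_1$ be the set of laws satisfying Assumptions~\ref{a1} and~\ref{a2}. Let $\mathcal M_3$ be the subset that also satisfies Assumption~\ref{a3}. The subscript will be the power of the logarithm in the risk.

\subsection{Road map}
The following heuristic explains the two powers. Measure estimated compliance in a stratum in units of its standard error. Averaging over many strata absorbs the variance of unbiased estimates of polynomials with degree of order $\log K$, on a range of order $(\log K)^{1/2}$. Such polynomials resolve distances of order $(\log K)^{-1/2}$ in the interior of the range, and of order $(\log K)^{-3/2}$ at an endpoint. The pole of the Wald ratio lies in the interior when the sign is unknown, and at an endpoint under monotonicity. The stratum size needed is proportional to the square of the resolved distance.

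\section{Estimation and inference}

\subsection{Attainability of the efficiency bound}
For $r\in\{1,3\}$, define
\[
L=\log(e+K\sigma),\qquad \Delta_r=\frac1N\Big\{1+K\Big(\frac\epsilon L+\frac\eta{L^r}\Big)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $r\in\{1,3\}$, $n,K\ge1$, $0<\epsilon\le1/2$ and $0\le\eta\le1$.
\begin{enumerate}
\item[(a)] The estimator $\hat\psi$ of Section~\ref{sec:est} satisfies
\[
\sup_{\mathcal M_r}\|\hat\psi-\psi-\LL\|\le C\Delta_r .
\]
\item[(b)] With the infimum taken over all estimators,
\[
\inf_{\check\psi}\sup_{\mathcal M_r}\|\check\psi-\psi\|\asymp\min\{1,\;N^{-1/2}+\Delta_r\}.
\]
\item[(c)] Let $K,\epsilon,\eta$ vary with $n$ so that $N\to\infty$. Estimators satisfying $\sup_{\mathcal M_r}\|\check\psi-\psi-\LL\|=o(N^{-1/2})$ exist if and only if
\begin{equation}\label{eq:iff}
K\Big(\frac{\epsilon}{\log N}+\frac{\eta}{\log^rN}\Big)=o(\sqrt N).
\end{equation}
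If \eqref{eq:iff} fails, no estimator has bias $o(N^{-1/2})$ and variance $O(N^{-1})$ uniformly over $\mathcal M_r$.
\end{enumerate}
\end{theorem}

We call an estimator with the property in (c) efficient. Table~\ref{tab} lists the three main cases. The lower bounds remain valid when $Q$ and the law of trial $h_2$ are known. They are proved on populations that satisfy the no-interaction assumption and, for $r=3$, contain no defiers.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Noncompliance & Efficiency & Consistency\\
\midrule
Unrestricted ($r=1,\eta=1$) & $\epsilon\sqrt n\log N$ & $n\epsilon^2\log N$\\
Monotone ($r=3,\eta=1$) & $\sqrt n\min\{\log N,\ \epsilon\log^3N\}$ & $n\epsilon\min\{\log N,\ \epsilon\log^3N\}$\\
One-sided ($\eta=0$) & $\sqrt n\log N$ & $n\epsilon\log N$\\
\bottomrule
\end{tabular}
\caption{As $N=n\epsilon^2\to\infty$, each property is attainable uniformly if and only if $K$ is of smaller order than the entry.}
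\label{tab}
\end{table}

For fixed $\epsilon$, the sufficient condition $K=o(\sqrt n)$ improves to the exact condition $K=o(\sqrt n\log n)$. Under monotonicity this threshold is unchanged until $\epsilon$ falls below $\log^{-2}n$. Without monotonicity it decreases in proportion to $\epsilon$.

For comparison, the estimators of He et al.\ with saturated nuisance fits reduce to a target-weighted average of stratum-specific plug-in estimates. Suppose these estimates are truncated to $[-1,1]$, which also handles zero denominators. Appendix~\ref{app:remarks} shows that the worst-case bias is then at least $c\min(1,K/N)$ for $K\ge2$ and $N\ge1$, even when $\eta=0$. When $\eta=0$, the term involving $K$ in $\Delta_r$ is smaller than $K/N$ by the factor $\epsilon/L$.

Part (a) also gives inference. Each summand of $\LL$ is bounded by $C/(n\epsilon)\le C\Delta_r$. Hence, along any sequence of laws with $\Delta_r=o(\|\LL\|)$, Lindeberg's theorem shows that $(\hat\psi-\psi)/\|\LL\|$ is asymptotically standard normal. Applying the estimator to a fixed number of equal disjoint subsamples then gives an asymptotically valid Student interval, as in Ibragimov and M\"uller (2010).

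\subsection{Construction of the estimator}\label{sec:est}
We replace every reciprocal by an entire function and estimate the resulting expression without bias. For an entire function $F(\lambda)=\sum_{\mathbf i}F_{\mathbf i}\lambda^{\mathbf i}$ and a vector $\mathbf O$ of counts, define the finite sum
\begin{equation}\label{eq:hat}
\widehat F=\sum_{\mathbf i}F_{\mathbf i}\prod_l O_l(O_l-1)\cdots(O_l-i_l+1).
\end{equation}
It is unbiased for $F(\lambda)$ when the counts are independent Poisson variables with means $\lambda_l$.

\paragraph{Approximate reciprocals.}
Let $T\ge1$, $\delta=f_0/12$, $\phi(z)=(\sin z/z)^4$ and $\kappa(s)=T^3/(T+|s|)$. Define
\begin{align*}
R_1(u,v)&=1-\{1-\phi(T\sqrt u-T\sqrt v)\}\{1-\phi(T\sqrt u+T\sqrt v)\},\\
R_3(u,v)&=\sqrt{\delta/\pi}\int_{\mathbb R}e^{-\delta(s-\sqrt v)^2}\,\phi\big(\sqrt{\kappa(s)(u-v)}\big)\,ds .
\end{align*}
Since $\phi$ and $\kappa$ are even, neither expression depends on the choice of square roots, and both are entire on $\mathbb C^2$. Both equal one when $u=v$. Therefore
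\[
g_r(u,v)=\frac{1-R_r(u,v)}{u-v}
\]
is entire. Put $R_0(m)=R_1(m,0)$ and $g_0(m)=g_1(m,0)$. The factorization of $u-v$ behind $R_1$ was used by Jiao et al.\ (2018) for the $L_1$ distance. The function $R_3$ exploits the known sign and adjusts its resolution to the amount of cross-over.

\paragraph{One stratum.}
Index the eight counts of a stratum in $h_1$ by $(z,d,y)$, and introduce the linear forms
\[
m_z=\frac{\sum_{d,y}\lambda_{zdy}}{f_1(z)},\qquad u_z=\frac{\sum_y\lambda_{z1y}}{f_1(z)},\qquad w_z=\frac{\sum_d\lambda_{zd1}}{f_1(z)} .
\]
Define $\tilde m_z,\tilde u_z$ in the same way for the four counts in $h_2$. With $g=g_r(u_1,u_0)$, set
\begin{align*}
F_0&=(w_1-w_0)g,\\
F_\tau&=F_0-(m_1-m_0)\,g\,(w_0-F_0u_0)\,g_0(m_0),\\
F_\gamma&=\tilde u_1g_0(\tilde m_1)-\tilde u_0g_0(\tilde m_0).
\end{align*}
The second term of $F_\tau$ vanishes at the true intensities. It adds no bias and supplies the centering by $\nu$ that efficiency requires. For stratum $k$, let $\hat\Gamma_k=\widehat F_\tau\widehat F_\gamma$.

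\paragraph{Averaging.}
Take $T^2=\max(1,c_0L)$ for a sufficiently small constant $c_0$. For $j=1,2$, independently draw $M_j\sim\mathrm{Poisson}(n_j/2)$ conditioned on $M_j\le n_j$, and choose a uniformly random subsample of size $M_j$ from $h_j$. From these subsamples compute
\[
\tilde\psi=\sum_k\hat q_k\hat\Gamma_k,
\]
where $\hat q_k$ is the frequency of stratum $k$ in the full target sample. The estimator $\hat\psi$ is the expectation of $\tilde\psi$ over the subsampling, given the data.

\subsection{Extension to continuous covariates}
Let $X\in[0,1]^d$, $0<\alpha\le1$ and $\beta=\alpha/d<1/2$. Let $\mathcal H$ be the set of laws satisfying Assumptions~\ref{a1}--\ref{a3} for which $\tau$ and $\gamma$ are $\alpha$-H\"older with constant one. No smoothness is required of $b$, of the arm-specific regressions, or of the covariate laws.

\begin{theorem}\label{thm:holder}
Put $L_*=\log(e+N^{1-2\beta}\sigma^{2\beta})$. With constants that may also depend on $\alpha$ and $d$,
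\[
\inf_{\check\psi}\sup_{\mathcal H}\|\check\psi-\psi\|\asymp
\min\bigg[1,\;N^{-1/2}+\Big\{\frac1N\Big(\frac{\epsilon}{L_*}+\frac{\eta}{L_*^3}\Big)\Big\}^{\alpha/d}\bigg].
\]
\end{theorem}

For example, if $\eta=1$, $N\to\infty$ and $\epsilon\le\log^{-2}N$, the rate is $(N\log^3N)^{-\alpha/d}$.

\section{Discussion}
With many strata, the efficiency bound describes only part of the uncertainty in a transported ITT effect. The remaining part is $\Delta_r$, which depends on cross-over and on monotonicity. Limiting cross-over and justifying monotonicity therefore have a statistical value that a comparison of influence functions does not fully reveal.

Our results use known randomization probabilities and bounded density ratios. They are worst-case statements, so a particular population, such as one with balanced strata, may be easier. We have not optimized the constants or studied the estimator numerically. Theorem~\ref{thm:holder} does not cover $\alpha>1$ or $\alpha\ge d/2$, and the sharp effect of weak compliance in those cases is left open.

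\appendix

\section{Proof of Theorem~\ref{thm:main}(a)}

The first lemma is a form of the Segal--Bargmann isometry for the Poisson law (Asai et al., 2003). We include a proof of the part we need.

\begin{lemma}\label{lem:iso}
Let the $O_l$ be independent $\mathrm{Poisson}(\lambda_l)$ variables. Let $\lambda'_l=\lambda_l+\sqrt{\lambda_l}\,\zeta_l$, where the $\zeta_l$ are independent with density $\pi^{-1}e^{-|\zeta_l|^2}$ on $\mathbb C$. For every entire $F$, we have $\E\widehat F=F(\lambda)$ and $\E|\widehat F|^2\le\E|F(\lambda')|^2$.
\end{lemma}

\begin{proof}
The first claim follows from the factorial moments and absolute convergence. For $F_s(\lambda)=e^{s\cdot\lambda}$ we have $\widehat F_s=\prod_l(1+s_l)^{O_l}$, and
\[
\E\,\widehat F_s\overline{\widehat F_{t}}=\exp\Big\{\sum_l\lambda_l(s_l+\bar t_l+s_l\bar t_l)\Big\}=\E\,F_s(\lambda')\overline{F_t(\lambda')}.
\]
Comparing coefficients gives equality in the second claim for polynomials. Now let $F^{(p)}$ be the Taylor polynomials of $F$ at $\lambda$. By Parseval's identity on tori, $\E|F^{(p)}(\lambda')|^2\le\E|F(\lambda')|^2$. Also $\widehat{F^{(p)}}\to\widehat F$ pointwise, because \eqref{eq:hat} is a finite sum. Fatou's lemma completes the proof.
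\end{proof}

We shall use the function
\[
H(z)=|z|-\Re z=2(\Im\sqrt z)^2 .
\]
It is subadditive and positively homogeneous, vanishes on $[0,\infty)$, and is at most $2|z|$. For $G\ge0$, write
\[
\Lambda=\exp\{CT(T+G)+\delta G^2\}.
\]
Here $C$ may increase from line to line, but the coefficient of $G^2$ may not. Thus $\Lambda$ absorbs constants, powers of $G$, and the replacement of $G$ by $G+1$.

\begin{lemma}\label{lem:recip}
Let $u,v\ge0$ and $\theta=u-v$, with $\theta\ne0$ if $r=1$ and $\theta>0$ if $r=3$. Put $\rho=\sqrt{u+v}/|\theta|$. Then
\begin{equation}\label{eq:Rreal}
0\le R_r(u,v)\le\min\Big\{1,\ \frac{C}{T^2|\theta|}+\frac{Cv}{T^{2r}\theta^2}\Big\}.
\end{equation}
Suppose $u',v'\in\mathbb C$ satisfy $|u'-u|\le G\sqrt u$ and $|v'-v|\le G\sqrt v$. Write $\theta'=u'-v'$, $\xi=(\theta'-\theta)/\theta$, $R'=R_r(u',v')$ and $g'=g_r(u',v')$. Then
\begin{gather}
|R'|\le\Lambda\min(1,\rho^2),\label{eq:Rcx}\\
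|\theta g'|\le\Lambda\min(1,\rho^{-1}),\qquad|\theta g'-1|\le\Lambda\rho,\qquad|\theta g'-1+\xi|\le\Lambda\rho^2.\label{eq:g}
\end{gather}
\end{lemma}

\begin{proof}
We have $0\le\phi\le1$ on $\mathbb R$, which gives $0\le R_r(u,v)\le1$. On $\mathbb C$,
\[
|\phi(z)|\le e^{4|\Im z|}\min(1,|z|^{-4}).
\]
Principal square roots satisfy $|\sqrt{u'}-\sqrt u|\le G$ and $|\sqrt{v'}-\sqrt v|\le G$. Also $|\xi|\le\sqrt2G\rho$. For \eqref{eq:Rcx} it suffices to prove $|R'|\le\Lambda$ always and $|R'|\le\Lambda\rho^2$ when $G\rho\le1/8$, since otherwise $1\le64G^2\rho^2$.

\emph{The case $r=1$.} We have $|\sqrt u\pm\sqrt v|\ge1/(\sqrt2\rho)$, so $R_1(u,v)\le4\rho^2/T^2$. Since $\rho^2\le1/|\theta|+2v/\theta^2$, this gives \eqref{eq:Rreal}. The numbers $\sqrt{u'}\pm\sqrt{v'}$ have imaginary parts at most $2G$ in absolute value. When $G\rho\le1/8$, their moduli are at least $1/(3\rho)$. The bound on $\phi$ now gives \eqref{eq:Rcx}.

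\emph{The case $r=3$.} Let $W$ be centered normal with variance $1/(2\delta)$. We use the inequality $\min\{1,(s+t)^2\}\le2s+2t^2$ for $s,t\ge0$. It gives
\[
R_3(u,v)\le\E\min\Big\{1,\Big(\frac{T+|W|+\sqrt v}{T^3\theta}\Big)^2\Big\}\le\frac{2\E(T+|W|)}{T^3\theta}+\frac{2v}{T^6\theta^2},
\]
which proves \eqref{eq:Rreal}. At the complex point, put $S=\Re\sqrt{v'}+W$. Then
\[
|R'|\le e^{\delta G^2}\,\E\big|\phi\big(\sqrt{\kappa(S)\theta'}\big)\big|.
\]
Because $|\theta'-\theta|\le G\sqrt\theta+2G\sqrt v$, we can write $\theta'=z_1+z_2$ with $|z_1-\theta|\le G\sqrt\theta$ and $|z_2|\le2G\sqrt v$. Hence $H(\theta')\le2G^2+4G\sqrt v$. Moreover $\sqrt v\le|S|+G+|W|$, $\kappa(S)\le T^2$ and $\kappa(S)|S|\le T^3$. Therefore
\[
\big(\Im\sqrt{\kappa(S)\theta'}\big)^2\le T^2G^2+2GT^2(T+G+|W|)\le3T^2(T+G+|W|)^2 .
\]
Integrating over $W$ gives $|R'|\le\Lambda$. If $G\rho\le1/8$, then $|\theta'|\ge\theta/2$. Using $1/\kappa(S)\le1+G+|W|+\sqrt v$, we obtain
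\[
\min\{1,|\kappa(S)\theta'|^{-2}\}\le\frac{4(1+G+|W|)}{\theta}+\frac{8v}{\theta^2}\le4(1+G+|W|)\rho^2 .
\]
Keeping this factor in the integral gives $|R'|\le\Lambda\rho^2$.

\emph{Proof of \eqref{eq:g}.} Let $s=\sqrt{\max(u,v)}$. If $|\theta'|\ge s/2$, then $|g'|\le2(1+|R'|)/s\le\Lambda/s$. Otherwise, move the coordinate corresponding to the larger of $u,v$ around a circle of radius $s$. On that circle the two coordinates differ by at least $s/2$, and the hypotheses hold with $G+1$. The maximum principle again gives $|g'|\le\Lambda/s$. Thus $|\theta g'|\le\Lambda/\rho$ in all cases.

If $G\rho>1/8$, the remaining bounds follow from this one, from $1<8G\rho$ and from $|\xi|\le\sqrt2G\rho$. If $G\rho\le1/8$, then $|\xi|\le1/2$, and they follow from \eqref{eq:Rcx} and
\[
\theta g'=\frac{1-R'}{1+\xi},\qquad\theta g'-1=-\frac{R'+\xi}{1+\xi},\qquad\theta g'-1+\xi=\frac{\xi^2-R'}{1+\xi}.\qedhere
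\]
\end{proof}

For a given stratum, let $\hat R_k$ be the statistic \eqref{eq:hat} associated with the entire function $1-\{1-R_r(u_1,u_0)\}\{1-R_0(\tilde m_0)\}$, and let $\bar R_k=\E\hat R_k$.

\begin{lemma}\label{lem:stratum}
Consider a law in $\mathcal M_r$. Suppose the historical sample sizes are independent Poisson variables with means $\bar n_1,\bar n_2\ge\bar n$. For a stratum with $q_k=Q(k)>0$, put $N_k=\bar n\epsilon^2q_k$, $\Gamma_k=\tau(k)\gamma(k)$, and
\[
\ell_k=\frac1{q_k}\sum_{j=1}^2\frac1{\bar n_j}\sum_{i\in h_j:\,X_i=k}\varphi_{j,i},
\]
where $\varphi_{j,i}$ is $\varphi_j$ evaluated at observation $i$. Then
\begin{gather}
\E\hat\Gamma_k=(1-\bar R_k)\Gamma_k,\qquad0\le\bar R_k\le\min\{1,\ C(\epsilon T^{-2}+\eta T^{-2r})/N_k\},\label{eq:s1}\\
\|\hat\Gamma_k-\Gamma_k\|^2\le e^{CT^2}/N_k,\qquad\|\hat R_k\|^2\le e^{CT^2}\min(1,\sigma/N_k),\label{eq:s2}\\
\|\hat\Gamma_k-\Gamma_k-\ell_k\|^2\le e^{CT^2}\sigma/N_k^2.\label{eq:s3}
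\end{gather}
\end{lemma}

\begin{proof}
At the true intensities, $m_0=m_1=m:=\bar n_1P_1(k)$ and $\tilde m_0=\tilde m_1=\tilde m:=\bar n_2P_2(k)$. Also $\theta=u_1-u_0=mb$ and $w_1-w_0=\tau\theta$. Let $\rho$ be as in Lemma~\ref{lem:recip} for $(u_1,u_0)$, and let $\rho_Y=\sqrt m/|\theta|$. The assumptions give
\begin{equation}\label{eq:scales}
m^{-1/2}\le\rho\le\sqrt2\rho_Y,\qquad\rho_Y^2\le\frac{B}{N_k},\qquad\rho^2\le\frac{2B\sigma}{N_k},\qquad\frac1{\tilde m}\le\frac{B\epsilon^2}{N_k}.
\end{equation}
The true values of $F_\tau$ and $F_\gamma$ are $\{1-R_r(u_1,u_0)\}\tau$ and $\{1-R_0(\tilde m)\}\gamma$. Independence of the trials and \eqref{eq:Rreal}, with $|\theta|\ge m\epsilon$ and $u_0\le m\eta$, give \eqref{eq:s1}.

Let primes denote evaluation at the point $\lambda'$ of Lemma~\ref{lem:iso}, and take $G=|\zeta|/\sqrt{f_0}$. By the Cauchy--Schwarz inequality, each of the forms $m_z,u_z,w_z,\tilde m_z,\tilde u_z$ moves by at most $G$ times the square root of its true value. Since $6\delta G^2=|\zeta|^2/2$, we have $\E\Lambda^6\le e^{CT^2}$.

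With $a=w_1-w_0$, write
\[
F_0'-\tau=\frac{a'-a}{\theta}\,\theta g'+\tau(\theta g'-1).
\]
Since $|a'-a|\le2G\sqrt m$ and $|\tau|\le1$, \eqref{eq:g} gives
\begin{equation}\label{eq:ratio}
|F_0'-\tau|\le\Lambda\rho_Y,\qquad\Big|F_0'-\tau-\frac{a'-\tau\theta'}{\theta}\Big|\le\Lambda\rho_Y\rho .
\end{equation}
Apply the same calculation at $(m,0)$ to $V_w=w'g_0(m_z')$, for $w\in\{u_z,w_z\}$. It yields
\begin{equation}\label{eq:prop}
\Big|V_w-\frac wm\Big|\le\frac{\Lambda}{\sqrt m},\qquad
\Big|V_w-\frac wm-\frac{w'-(w/m)m_z'}{m}\Big|\le\frac\Lambda m,\qquad
|V_w|\le\Lambda\sqrt{\frac wm}.
\end{equation}
The last bound uses $|w'|\le w+G\sqrt w$ and $|g_0(m_z')|\le\Lambda\min(m^{-1},m^{-1/2})$. The same bounds hold in $h_2$.

Set $\nu'=V_{w_0}-F_0'V_{u_0}$. Then
\[
|\nu'-\nu|\le|V_{w_0}-\mu_{Y,0}|+|V_{u_0}-\mu_{D,0}|+|F_0'-\tau||V_{u_0}|\le\frac{\Lambda}{\sqrt m}+\Lambda^2\frac{\sqrt{u_0}}{|\theta|}\le\Lambda^2\rho .
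\]
By \eqref{eq:g} and $|\nu|\le2$, it follows that $|\theta g'\nu'|\le\Lambda^3$ and $|\theta g'\nu'-\nu|\le\Lambda^3\rho$. Now $F_\tau'=F_0'-(m_1'-m_0')g'\nu'$ and $|m_1'-m_0'|\le2G\sqrt m$. Together with \eqref{eq:ratio}, this gives
\[
|F_\tau'-\tau|\le\Lambda^3\rho_Y,\qquad
\Big|F_\tau'-\tau-\frac{a'-\tau\theta'-\nu(m_1'-m_0')}{\theta}\Big|\le\Lambda^3\rho_Y\rho .
\]
Under \eqref{eq:hat}, the linear terms for $F_\tau$ and $F_\gamma$ become
\[
\ell^\tau=\frac1\theta\sum\frac{2Z-1}{f_1(Z)}(Y-\tau D-\nu),\qquad
\ell^\gamma=\frac1{\tilde m}\sum\frac{2Z-1}{f_2(Z)}(D-\tilde\mu_{D,Z}),
\]
where each sum runs over the stratum in the relevant trial. Note that $\ell_k=\gamma\ell^\tau+\tau\ell^\gamma$. Lemma~\ref{lem:iso} gives
\begin{align*}
\|\widehat F_\tau-\tau\|^2&\le e^{CT^2}\rho_Y^2,&\|\widehat F_\tau-\tau-\ell^\tau\|^2&\le e^{CT^2}\rho_Y^2\rho^2,\\
\|\widehat F_\gamma-\gamma\|^2&\le e^{CT^2}\min(1,\tilde m^{-1}),&\|\widehat F_\gamma-\gamma-\ell^\gamma\|^2&\le e^{CT^2}\tilde m^{-2}.
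\end{align*}
Insert these bounds into
\[
\hat\Gamma_k-\Gamma_k=\gamma(\widehat F_\tau-\tau)+\tau(\widehat F_\gamma-\gamma)+(\widehat F_\tau-\tau)(\widehat F_\gamma-\gamma).
\]
Independence and \eqref{eq:scales} give \eqref{eq:s3} and the first part of \eqref{eq:s2}. The second part follows in the same way from \eqref{eq:Rcx}, applied at $(u_1,u_0)$ and at $(\tilde m,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First let the historical samples have unconditioned Poisson sizes $M_j$ with means $n_j/2$, so that we may take $\bar n=n/(2B)$. Strata with $q_k=0$ play no role. Define
\[
\mathcal R=\tilde\psi-\psi-\sum_kq_k\ell_k-\mathbb P_t\varphi_t
=\sum_kq_k(\hat\Gamma_k-\Gamma_k-\ell_k)+\sum_k(\hat q_k-q_k)(\hat\Gamma_k-\Gamma_k).
\]
The first sum on the right has independent terms, and $\E\ell_k=0$. By Lemma~\ref{lem:stratum}, its mean is at most $CK(\epsilon T^{-2}+\eta T^{-2r})/N$ in absolute value, and its variance is at most $e^{CT^2}K\sigma/N^2$. Conditioning on the historical data shows that the second sum has second moment at most
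\[
n_t^{-1}\sum_kq_k\|\hat\Gamma_k-\Gamma_k\|^2\le e^{CT^2}K/(nN)\le e^{CT^2}K\sigma/N^2 .
\]
We have $T^2\asymp L$. For $c_0$ small enough,
\[
(e^{CT^2}K\sigma)^{1/2}\le Ce^{3L/4}\le C(1+K\sigma/L^3).
\]
Thus $\|\mathcal R\|\le C\Delta_r$.

The event $\{M_1\le n_1,M_2\le n_2\}$ has probability at least $1/4$, so conditioning on it at most doubles this norm. Averaging over subsamples does not increase the norm, by Jensen's inequality. The averaging turns $\sum_kq_k\ell_k$ into $\sum_{j=1}^2a_j\mathbb P_j\varphi_j$, where
\[
a_j=\frac{2}{n_j}\E(M_j\mid M_j\le n_j)=1-\frac{\Pr(M_j=n_j)}{\Pr(M_j\le n_j)} .
\]
Chebyshev's inequality gives $0\le1-a_j\le4/n_j$. Since $|\varphi_j|\le C/\epsilon$, replacing $a_j$ by one costs at most $C/(n\epsilon)\le C\Delta_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}

\subsection{Two priors}
We use the standard two-prior argument. Suppose two priors put probability at least $7/8$ on $\{\psi\ge s\}$ and on $\{\psi\le-s\}$, respectively, and their data mixtures are within $1/4$ in total variation. Testing with the sign of an estimator then shows that its worst-case root mean squared error is at least $cs$.

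Our priors play the role of the moment-matching priors in Wu and Yang (2019) and Zeng et al.\ (2024). We obtain them from a sampling formula with a Gaussian multiplier, a device studied by Schmeisser and Stenger (2007). Polyanskiy and Wu (2019) give other complex-analytic constructions of such lower bounds.

\begin{lemma}\label{lem:priors}
There are constants $J_0\ge1$ and $c_1>0$ with the following property. For $r\in\{1,3\}$ and $J\ge J_0$, there is a number
\[
m_*\asymp\epsilon^{-2}(\epsilon/J+\eta/J^r)
\]
such that, for every $\vartheta\in(0,1]$ and every integer $1\le k\le c_1n/m_*$, there are priors $\Pi_\pm$ on laws in $\mathcal M_r$ with $k+1$ strata satisfying:
\begin{enumerate}
\item[(i)] $|\tau|\le\vartheta$, $\gamma\equiv1$, and $Q$ and the law of $h_2$ are the same throughout both supports;
\item[(ii)] with $s=\vartheta km_*/n$, we have $|\psi|\le s$ and $\Pi_\pm(\pm\psi\ge cs)\ge1-C/k$;
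\item[(iii)] the two data mixtures are at total variation distance at most
\[
C(k\vartheta^2\epsilon^2m_*e^{-J/2})^{1/2}+C/k+C/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: signed weights.} Let $\omega_z$, for $z\in\{0\}\cup(\mathbb Z+\frac12)$, be the residues of
\[
\Omega(z)=\Big\{\frac{\sin(z/6)}{z/6}\Big\}^6\frac{e^{-z^2/J}}{z\cos\pi z}.
\]
They are real, $\omega_0=1$, and $|\omega_z|\le C|z|^{-7}$ for $z\ne0$. Hence $\bar\omega=\sum_z|\omega_z|$ lies between one and an absolute constant. Write $z=x+iy$. On the lines $|y|=J$,
\begin{equation}\label{eq:Omega}
|\Omega(z)|\,e^{x^2/J+J/2}\le C|z|^{-7}e^{-(\pi-5/2)J}\le C|z|^{-7}e^{-J/2}.
\end{equation}
Suppose $p$ is entire and $|p(z)|\le e^{x^2/J+J/2}$ for $|y|\le J$. Apply the residue theorem on rectangles whose vertical sides are at integers. On those sides $|\cos\pi z|\ge1$, so their contribution tends to zero. We obtain
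\begin{equation}\label{eq:contour}
\Big|\sum_z\omega_zp(z)\Big|\le\int_{|y|=J}|\Omega(z)p(z)|\,|dz| .
\end{equation}
In particular, $|\sum_z\omega_z|\le Ce^{-J/2}$. Fix an absolute constant $a\in(0,1/12]$ such that $a\bar\omega\le1/48$ for all $J\ge1$.

\emph{Step 2: compliance curves.} We choose a constant $v\ge0$ and a quadratic $u(z)$ that is nonnegative on $\mathbb R$. Put $\theta(z)=u(z)-v$, $\theta_0=\theta(0)$ and $m_*=\theta_0/(3\epsilon)$. We require $\theta_0>0$ and
\begin{gather}
H(u(z))\le x^2/J+J/2\quad(|y|\le J),\qquad v\le\eta m_*/2,\label{eq:P1}\\
|\theta(z)|\ge\theta_0/(12a)\quad(z\in\mathbb Z+\tfrac12),\qquad|\theta(z)|\le C\theta_0(1+|z|^2)\quad(z\in\mathbb C).\label{eq:P2}
\end{gather}
There are three constructions.

(A) Take $v=0$ and $u=(a+z^2)/(4J)$. Then $H(u)\le y^2/(2J)$, condition \eqref{eq:P2} is immediate, and $m_*\asymp1/(\epsilon J)$.

(B) If $a\eta\ge12\epsilon J^2$, take $\chi=a\eta/(24\epsilon J^3)$, $v=4\chi^2J^3$ and $u=v+\chi(a+z^2)$. Then $v=\eta m_*/2$ and $v\ge2\chi J^2$. In the strip, $\Re u\ge v/2$, so
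\[
H(u)\le\frac{(\Im u)^2}{2\Re u}\le\frac{4\chi^2x^2J^2}{v}=\frac{x^2}{J}.
\]
Condition \eqref{eq:P2} holds as in (A), and $m_*\asymp\eta/(\epsilon^2J^3)$.

(C) If $a\eta\ge3\epsilon$, take $j=\lfloor a\eta/(3\epsilon)\rfloor$, $v=j^2/(4J)$ and $u=(j+a+z)^2/(4J)$. Then $H(u)=y^2/(2J)$ and
\[
4J\theta(z)=(z+a)(z+a+2j),\qquad 2aj\le4J\theta_0\le3aj .
\]
At a half-integer, both factors have modulus at least $1/4$ and one has modulus at least $j$. This gives the lower bound in \eqref{eq:P2}, and the upper bound follows from the factorization. Finally, $\eta m_*/2\ge a\eta j/(12\epsilon J)\ge v$ and $m_*\asymp\eta/(\epsilon^2J)$.

For $r=3$, use (B) when it is available and (A) otherwise. In both cases $\theta>0$ on $\mathbb R$. For $r=1$, use (C) when it is available and (A) otherwise. In every case $m_*$ has the stated order.

\emph{Step 3: one stratum.} Under hypothesis $\pm$, draw $z$ with probability $|\omega_z|/\bar\omega$ and set $\varsigma=\pm\operatorname{sign}\omega_z$. Give the stratum a Poisson number of $h_1$ participants with mean $m(z)=m_*+u(z)$, and set
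\[
\mu_{D,1}=\frac{u(z)}{m(z)},\qquad\mu_{D,0}=\frac v{m(z)},\qquad
\Pr(Y=1\mid Z,D)=\frac12-\frac{\varsigma\vartheta\epsilon}4\,1\{Z=D=0\}.
\]
Then $\mu_{D,0}\le\eta$. Since $|\theta|\ge\theta_0$,
\[
|b|\ge\frac{|\theta|}{3m_*/2+|\theta|}\ge\frac1{1/(2\epsilon)+1}\ge\epsilon,\qquad
\tau=\varsigma\vartheta\Big\{\frac{\theta_0}{12\theta(z)}+\frac\epsilon4\Big\},\qquad|\tau|\le\frac\vartheta4 .
\]
By \eqref{eq:P2} and Step 1, if $J_0$ is large enough,
\begin{equation}\label{eq:sep}
\pm\E_\pm\tau\ge\frac{\vartheta}{\bar\omega}\Big(\frac1{12}-a\bar\omega-Ce^{-J/2}\Big)\ge c\vartheta .
\end{equation}

The counts $\mathbf o=(o_{11},o_{10},o_{01},o_{00})$ of $(Z,D)$ are independent Poisson variables with means
\[
f_1(1)u(z),\qquad f_1(1)m_*,\qquad f_1(0)v,\qquad f_1(0)\{m_*-v+u(z)\}.
\]
Their mass function $p_z(\mathbf o)$ is entire in $z$. For complex $\lambda$ we have $\sum_o|e^{-\lambda}\lambda^o/o!|=e^{H(\lambda)}$, and inserting a factor $o$ multiplies this sum by $|\lambda|$. Subadditivity of $H$ and \eqref{eq:P2} therefore give
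\[
\sum_{\mathbf o}|p_z(\mathbf o)|\le e^{H(u(z))},\qquad\sum_{\mathbf o}o_{00}|p_z(\mathbf o)|\le Cm_*(1+|z|^2)e^{H(u(z))}.
\]
Let $A_\pm(\mathbf o)=\bar\omega^{-1}\sum_{z:\,\pm\omega_z>0}|\omega_z|p_z(\mathbf o)$. By \eqref{eq:Omega}, \eqref{eq:contour} and \eqref{eq:P1},
\begin{equation}\label{eq:A}
\sum_{\mathbf o}o_{00}|A_+(\mathbf o)-A_-(\mathbf o)|\le Cm_*e^{-J/2}.
\end{equation}
Let $\Psi_\pm$ be the mass function of the outcomes given $\mathbf o$ and $\varsigma=\pm1$. The two mixture laws of the stratum's data are $A_+\Psi_\pm+A_-\Psi_\mp$. Recall that squared Hellinger distance is subadditive over products and is within constant factors of $\sum(p-q)^2/(p+q)$. For the two mixtures, the latter quantity equals
\[
\sum_{\mathbf o}\frac{(A_+-A_-)^2}{A_++A_-}\sum_{\text{outcomes}}\frac{(\Psi_+-\Psi_-)^2}{\Psi_++\Psi_-}
\le C\vartheta^2\epsilon^2\sum_{\mathbf o}o_{00}|A_+-A_-|\le C\vartheta^2\epsilon^2m_*e^{-J/2},
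\]
where the last step is \eqref{eq:A}.

\emph{Step 4: the full experiment.} Take $k$ independent copies of this stratum. Add a final stratum with intensity $2n$, $\mu_{D,1}=1/2$, $\mu_{D,0}=0$ and $Y$ a fair coin. Normalize the intensities to obtain $P_1$. Let $Q$ give mass $m_*/(3n)$ to each of the first $k$ strata and the remainder to the last. In $h_2$ take $P_2=Q$ and $D=Z$.

By the decay of $\omega_z$ and \eqref{eq:P2}, $\E m(z)^2\le Cm_*^2$. If $c_1$ is small, the Markov and Chebyshev inequalities show that $\mathcal G=\{\sum_{i\le k}m(z_i)\le n\}$ fails with probability at most $\min(1/2,C/k)$. On $\mathcal G$ the total intensity is at most $3n$, so $Q\le\frac32P_1$. Let $\Pi_\pm$ be the priors conditioned on $\mathcal G$. They are supported in $\mathcal M_r$ and satisfy (i). Since $\psi=m_*\sum_{i\le k}\tau_i/(3n)$, \eqref{eq:sep} and Chebyshev's inequality give (ii).

Before conditioning, Step 3 bounds the total variation distance between the Poisson experiments by the first term in (iii). With probability at least $1-2/n$, the Poisson sample has at least $n$ members. In that case, $n$ of them chosen at random form an independent sample from the normalized law. Conditioning on $\mathcal G$ changes each mixture by at most $C/k$. The other two samples have fixed laws, so (iii) follows.
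\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The upper bound follows from (a), from $\|\LL\|\le CN^{-1/2}$, and from the option of estimating $\psi$ by zero.

For the lower bound, first take one stratum with
\begin{equation}\label{eq:two}
\mu_{D,1}=\epsilon,\qquad\mu_{D,0}=0,\qquad\gamma=1,\qquad\Pr(Y=1\mid Z,D)=\tfrac12\mp\epsilon t(1-Z).
\end{equation}
Here $\psi=\pm t$. For $t\le1/4$, the squared Hellinger distance between the samples is at most $CNt^2$. Taking $t=c\min(1,N^{-1/2})$ gives a lower bound of that order. This suffices if $N$ or $K$ is bounded by a constant.

Otherwise, apply Lemma~\ref{lem:priors} with
\[
\vartheta=1,\qquad J=C_1L,\qquad k=\min\{K-1,\lfloor c_1n/m_*\rfloor\},
\]
where $C_1$ is a large constant. Since $n/m_*\ge cN$, both $k$ and $n$ are large. Also $k\epsilon^2m_*\le CK\sigma\le Ce^L$. The total variation distance is therefore at most
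\begin{equation}\label{eq:tv}
Ce^{-(C_1/4-1/2)L}+C/k+C/n\le1/4 .
\end{equation}
The separation is $s\asymp\min(1,Km_*/n)\asymp\min(1,\Delta_r-1/N)$. Combining the two lower bounds proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Condition \eqref{eq:iff} is equivalent to $\sqrt N\Delta_r\to0$. Indeed, both hold along subsequences with $K\sigma\le N^{1/4}$, both fail along subsequences with $K\sigma\ge N^2$, and $L\asymp\log N$ in between. (The same argument and part (b) give the consistency column of Table~\ref{tab}.) Sufficiency now follows from (a).

Suppose instead that $\sqrt N\Delta_r$ is bounded away from zero along a subsequence. Then $K\sigma\to\infty$ along it. For the priors just used, the distance in \eqref{eq:tv} tends to zero, $k\to\infty$, and $N^{-1/2}=O(s)$. Let $\check\psi$ have bias $o(N^{-1/2})$ and variance $O(N^{-1})$ uniformly. By Lemma~\ref{lem:priors}(ii), its means under the two mixtures eventually differ by at least $cs$, while its second moments are $O(s^2)$. By the Cauchy--Schwarz inequality, the difference of means is at most $O(s)$ times the square root of the total variation distance. This is $o(s)$, a contradiction. An efficient estimator would have such a bias and variance, so none exists.
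\end{proof}

\subsection{Causal realization; truncated estimators}\label{app:remarks}
The laws in Step 3 arise from potential outcomes in which every compliance type has average effect $\tau$. Hence the no-interaction assumption holds.

For (A) and (B), take compliers, always-takers and never-takers in the proportions $\theta:v:m_*$. Give them mean untreated outcomes $\frac12-\tau$, $\frac12-\tau$ and $\frac12$. There are no defiers. The same recipe with $v=0$ gives \eqref{eq:two}. For (C), take compliers, defiers and never-takers in the proportions $u:v:(m_*-v)$. Give them mean untreated outcomes $\frac12-\tau$, $\frac12-\tau$ and $\frac12+\tau v/(m_*-v)$. In both cases add $\tau$ to obtain the treated means. All means lie in $[0,1]$, because $|\tau|\le1/4$ and $v\le m_*/2$. The mean of $Y$ is $\frac12-\tau\theta/(m_*+\theta)$ in the cell $Z=D=0$ and $\frac12$ in the other cells, as required.

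Finally, let $K\ge2$ and $N\ge1$. Consider any estimator $\sum_k\hat q_k\Gamma_k^\circ$ in which $\Gamma_k^\circ\in[-1,1]$ depends only on the historical data in stratum $k$. In all three populations, give mass $c/N$ to each of $\min(K-1,\lfloor N\rfloor)$ strata, and use \eqref{eq:two} there with $t=1/4$. Put the remaining mass on one stratum with a fixed law. For small $c$, the data from any one stratum have laws within $1/8$ in total variation under the two signs. In each small stratum, the means of $\Gamma_k^\circ$ thus differ by at most $1/4$, whereas the true values differ by $1/2$. Summing shows that the absolute bias is at least $c\min(1,K/N)$ under one of the signs.

\section{Proof of Theorem~\ref{thm:holder}}

\paragraph{Lower bound.}
The laws \eqref{eq:two} give the term $\min(1,N^{-1/2})$, so we may assume that $N$ is large. Apply Lemma~\ref{lem:priors} with $r=3$, $J=C_1L_*$, $k=\lfloor c_1n/m_*\rfloor$ and $\vartheta=ck^{-\beta}$. Represent the strata by cubes in $[0,1]^d$ at mutual distance at least a constant times $k^{-1/d}$, with $X$ uniform within each cube. If the constant in $\vartheta$ is small, $\tau$ is $\alpha$-H\"older with constant one on their union, and it extends to such a function on $[0,1]^d$. Moreover,
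\[
k\vartheta^2\epsilon^2m_*\le CN(m_*/n)^{2\beta}\le CN(\sigma/N)^{2\beta}\le Ce^{L_*}.
\]
For large $C_1$ the mixtures are within $1/4$ in total variation. The separation is $s\asymp(m_*/n)^\beta$, which is the remaining term.

\paragraph{The estimator.}
We may assume $N\ge4$. By the subsampling argument of Appendix A, it suffices to treat Poisson historical samples with means $n_j/2$. Put
\[
T^2=\max(1,c_0L_*),\qquad K_*=\frac{N}{\epsilon T^{-2}+\eta T^{-6}}>2 .
\]
Let $I$ be the least integer with $2^{2^I}\ge K_*$. For $0\le j\le I$, partition $[0,1]^d$ into
\[
K_j=\big\lceil(K_*2^{-2^j})^{1/d}\big\rceil^d
\]
equal cubes. Then $K_I=1$ and $K_j\ge K_*2^{-2^j}$ for all $j$, while $K_j\le2^dK_*2^{-2^j}$ for $j<I$.

Assign each historical observation independently to level $j$ with probability $2^{-j-1}$, and discard those left unassigned. The data in different level--cube pairs are then independent. Treating the cubes of one level as strata gives a law in $\mathcal M_3$. Indeed, since $b>0$, the Wald ratio of a cube is a weighted average of $\tau$ over it. Consequently the product $\Gamma_j(x)$ for the level-$j$ cube containing $x$ satisfies
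\[
|\Gamma_j(x)-\tau(x)\gamma(x)|\le CK_j^{-\beta}.
\]
Let $\hat\Gamma_j(x)$, $\hat R_j(x)$ and $\bar R_j(x)$ be the quantities of Lemma~\ref{lem:stratum} for this cube, with $r=3$ and tuning parameter $T_j^2=\max(1,2^{-j}T^2)$. Define
\[
\tilde\psi=\sum_{j=0}^I\mathbb P_tU_j,\qquad U_j(x)=\hat\Gamma_j(x)\prod_{i<j}\hat R_i(x).
\]

\paragraph{Bias.}
By independence, $\E U_j(x)=\Gamma_j(x)\{1-\bar R_j(x)\}\prod_{i<j}\bar R_i(x)$. The coefficients of the $\Gamma_j(x)$ are nonnegative and sum to $1-\prod_{i\le I}\bar R_i(x)$. By \eqref{eq:s1}, $\int\bar R_j\,dQ\le C16^jK_j/K_*$. Hence
\begin{align*}
|\E\tilde\psi-\psi|&\le CK_0^{-\beta}+C\sum_{j=1}^IK_j^{-\beta}\int\bar R_{j-1}\,dQ+\int\bar R_I\,dQ\\
&\le CK_*^{-\beta}\sum_{j\ge0}16^j2^{-(1/2-\beta)2^j}+C16^I/K_*\le CK_*^{-\beta}.
\end{align*}
The last step uses $\beta<1/2$ and $2^I\le2\log_2K_*$.

\paragraph{Variance.}
Fix $j$, and write $V_i=\hat R_i$ for $i<j$ and $V_j=\hat\Gamma_j$. Let $q_i(x)$ be the $Q$-mass of the level-$i$ cube containing $x$. The Efron--Stein inequality bounds the variance of a function of independent blocks by the sum, over blocks, of its expected variance given all other blocks. Apply it to $\int U_j\,dQ$ with the level--cube pairs as blocks, and use the Cauchy--Schwarz inequality within each cube. Adding the variance due to the target sample gives
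\begin{equation}\label{eq:ES}
\Var(\mathbb P_tU_j)\le\frac1{n_t}\int\prod_{l\le j}\|V_l\|^2dQ+\sum_{i\le j}\int q_i\Var(V_i)\prod_{l\le j,\,l\ne i}\|V_l\|^2dQ .
\end{equation}
Put $s_i(x)=\sigma/\{Nq_i(x)\}$ and $E_i=C2^ie^{CT_i^2}$. By \eqref{eq:s2},
\begin{align*}
\|V_i\|^2&\le E_i\min(1,s_i),& q_i\Var(V_i)&\le E_i\sigma/N\qquad(i<j),\\
\|V_j\|^2&\le E_j(1+s_j/\sigma),& q_j\Var(V_j)&\le E_j/N.
\end{align*}
Also $1/n_t\le B\sigma/N$. Each of the $j+2$ integrands in \eqref{eq:ES}, including the factor $1/n_t$ in the first, is therefore at most $CN^{-1}\prod_{i\le j}E_i$ times
\[
1+s_j\quad(j\le1),\qquad s_{j-2}+s_{j-1}+s_j\quad(j\ge2).
\]
Now $\int s_i\,dQ\le\sigma K_i/N\le T^6K_i/K_*$, the $K_i$ are nonincreasing, and $\prod_{i\le j}E_i\le C^{j+1}2^{j^2}e^{CT^2}$. It follows that
\[
\Var(\mathbb P_tU_j)\le C^{j+1}2^{\,j^2-2^{j-2}}e^{CT^2}/N .
\]
Summing the square roots over $j$ and adding the bias gives
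\[
\|\tilde\psi-\psi\|\le CK_*^{-\beta}+e^{CT^2}N^{-1/2}.
\]
For $c_0$ small enough, $e^{CT^2}\le Ce^{L_*/4}\le Ce^{L_*/2}L_*^{-3\beta}$. Therefore
\[
e^{CT^2}N^{-1/2}\le CN^{-1/2}+C\{\sigma/(NL_*^3)\}^\beta\le CN^{-1/2}+CK_*^{-\beta}.
\]
Since $T^2\asymp L_*$, this is the claimed upper bound. \qed

\begin{thebibliography}{99}\small
\bibitem{aa} Andrews, I. and Armstrong, T.~B. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics}, 8:479--503.
\bibitem{air} Angrist, J.~D., Imbens, G.~W., and Rubin, D.~B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455.
\bibitem{akk} Asai, N., Kubo, I., and Kuo, H.-H. (2003). Segal--Bargmann transforms of one-mode interacting Fock spaces associated with Gaussian and Poisson measures. \emph{Proceedings of the American Mathematical Society}, 131:815--823.
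\bibitem{bn} Boot, T. and Nibbering, D. (2024). Inference on LATEs with covariates. arXiv:2402.12607.
\bibitem{cl} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.
\bibitem{dm} Delany-Moretlwe, S., Hughes, J.~P., Bock, P., et al. (2022). Cabotegravir for the prevention of HIV-1 in women: results from HPTN 084, a phase 3, randomised clinical trial. \emph{The Lancet}, 399:1779--1789.
\bibitem{he} He, Q., Gao, F., Dukes, O., Delany-Moretlwe, S., and Zhang, B. (2023). Generalizing the intention-to-treat effect of an active control against placebo from historical placebo-controlled trials to an active-controlled trial. arXiv:2304.03476.
\bibitem{im} Ibragimov, R. and M\"uller, U.~K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics}, 28:453--468.
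\bibitem{jhw} Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64:6672--6706.
\bibitem{jvhw} Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 61:2835--2885.
\bibitem{lns} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.
\bibitem{ma} Marrazzo, J.~M., Ramjee, G., Richardson, B.~A., et al. (2015). Tenofovir-based preexposure prophylaxis for HIV infection among African women. \emph{New England Journal of Medicine}, 372:509--518.
\bibitem{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
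\bibitem{rv} Rudolph, K.~E. and van der Laan, M.~J. (2017). Robust estimation of encouragement design intervention effects transported across sites. \emph{Journal of the Royal Statistical Society, Series B}, 79:1509--1525.
\bibitem{ss} Schmeisser, G. and Stenger, F. (2007). Sinc approximation with a Gaussian multiplier. \emph{Sampling Theory in Signal and Image Processing}, 6:199--221.
\bibitem{ts} Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, Section 6.2.
\bibitem{vd} Van Damme, L., Corneli, A., Ahmed, K., et al. (2012). Preexposure prophylaxis for HIV infection among African women. \emph{New England Journal of Medicine}, 367:411--422.
\bibitem{wt} Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{Journal of the Royal Statistical Society, Series B}, 80:531--550.
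\bibitem{wy} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883.
\bibitem{ze} Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E.~H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{thebibliography}

\end{document}
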